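\documentclass{article}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\paragraph{Proof.}}{\hfill$\square$\medskip}

\newcommand{\Int}{\mathscr I}
\newcommand{\Nd}{\mathcal N}
\newcommand{\Tr}{\mathcal V}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nz}[1]{|#1|_{\mathbb Z}}

\title{Thin overlap analysis for the Interface Control Domain Decomposition (ICDD) method on non-conforming tensor-product meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Interface Control Domain Decomposition (ICDD) method couples independently meshed overlapping subdomains by Lagrange interpolation. We study what it computes when the overlap width $\delta$ does not exceed the mesh size $h$. We consider the constant-coefficient operator $-\Delta+\gamma$ on a rectangle, split into two subdomains with non-matching tensor-product meshes. For bilinear elements, we prove that the non-symmetric ICDD system is equivalent to a symmetric minimization problem in which the flux balance is penalized. On quasi-uniform interface meshes, this yields a necessary and sufficient condition for convergence to the exact solution, which involves only $\delta$ and the interface nodes. For uniform interface meshes with comparable numbers $n_1<n_2$ of cells, we identify the limit under a Diophantine condition that almost all pairs satisfy. If
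\[
2\delta\, n_1n_2\log n_1+\frac{\pi\gcd(n_1,n_2)}{2\log n_1}\longrightarrow\alpha\in[0,\infty],
\]
then ICDD converges to the solution of a problem with a spurious diffusion of coefficient $1/\alpha$ along the interface. Finally, if the two polynomial degrees are at least $2$ and one of them is at least $3$, we construct arbitrarily fine quasi-uniform meshes and overlaps of order $h$ for which the interface matrix is singular.
\end{abstract}

\section{Introduction}

Domain decomposition methods reduce a boundary value problem to local problems that can be solved separately \cite{toselli-widlund}. When the local meshes are restrictions of a global one, the decomposition affects only the cost of the computation. When they are generated independently, it also determines the discrete solution.

The \emph{Interface Control Domain Decomposition} (ICDD) method \cite{dgq13} is an overlapping method whose unknowns are the Dirichlet data on the internal boundaries of the subdomains. In the discrete form studied by Discacciati, Gervasio and Quarteroni \cite{dgq26}, each datum is the Lagrange interpolant of the solution in the other subdomain. The method is intended for small overlaps and unrelated meshes. For instance, Test 4D of \cite{dgq26} couples elements of sizes $1/10$ and $1/12$ across an overlap of width $\delta=0.025$. The theory in \cite{dgq26} bounds the number of GMRES iterations for conforming meshes. For non-conforming meshes, that paper reports similar iteration counts and observes that the weak interface matrix can fail to be positive real. This suggests a question that precedes the iteration count: \emph{when the meshes do not match and the overlap is thinner than the elements, which problem does ICDD solve?}

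Coupling by interpolation is classical for composite grids. Chesshire and Henshaw \cite{chesshire} showed, on a one-dimensional model, that the interpolation order must be raised if the overlap shrinks like the mesh size $h$. Cai, Mathew and Sarkis \cite{cms} proved optimal maximum norm estimates under a discrete maximum principle and for sufficiently large overlap. Arguments of this kind amplify the interpolation error by a factor of order $\delta^{-1}$. They point to $\delta\gg h^2$ as a sufficient condition for linear interpolation, and give no information below that scale. Mortar methods \cite{cds,achdou}, partition of unity methods \cite{huang-xu} and Nitsche methods \cite{hansbo} use different couplings, and their analysis does not apply to nodal interpolation. We are not aware of an earlier necessary and sufficient condition for convergence with interpolation, or of an identification of the limit when convergence fails.

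\medskip

In this paper, we consider $-\Delta+\gamma$, with constant $\gamma\ge0$, on two overlapping rectangles with tensor-product meshes. For bilinear elements, we show that ICDD is exactly a penalty method for the balance of the normal fluxes. Two neighbouring nodes of different meshes at distance $l$ contribute a weight $\delta/l$, and the balance is exact at common nodes (Theorem \ref{thm:penalty}). For quasi-uniform interface meshes and $\delta\le h$, we deduce that the method converges for all data if and only if the lowest eigenvalue of an explicit one-dimensional problem tends to infinity (Theorem \ref{thm:criterion}).

For uniform interface meshes with comparable numbers $n_1<n_2$ of cells, the outcome depends on the arithmetic of $n_1$ and $n_2$. The critical overlap is $h^2$ for consecutive integers, and $h^2/\log(1/h)$ for consecutive Fibonacci numbers. If $\gcd(n_1,n_2)\gg\log n_1$, the overlap can be arbitrarily thin. Under a Diophantine condition on $n_2/n_1$, we prove that the limit in the critical regime solves a transmission problem of Ventcel type, and we compute its coefficient (Theorem \ref{thm:limit}). Below the critical regime, the computed solution tends to zero on the interface.

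For bilinear elements, the interface matrix is always invertible. This is false for every pair of degrees with $\min\{p_1,p_2\}\ge2$ and $\max\{p_1,p_2\}\ge3$, even with Legendre--Gauss--Lobatto (LGL) nodes and quasi-uniform meshes (Theorem \ref{thm:singular}).

Some of the mechanisms have counterparts elsewhere. In semi-Lagrangian schemes, interpolation errors accumulate as the time step decreases \cite{falcone}, and repeated LGL interpolation can be unstable \cite{islet}. The contribution of the common nodes is a capacitary term of the kind found by Cioranescu and Murat in perforated domains \cite{cioranescu}, and we compute it by the usual lower and upper bounds of $\Gamma$-convergence. Our Diophantine quantity is a form of the Zaremba index of a lattice rule \cite{niederreiter}.

Section \ref{sec:setting} recalls the method and its algebraic form. Section \ref{sec:bilinear} contains the penalty formulation and the convergence criterion. The limit problem is derived in Sect.~\ref{sec:limit}, and higher degrees are treated in Sect.~\ref{sec:singular}. Three technical lemmas are proved in Appendix \ref{sec:appendix}.

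\section{The ICDD method on non-conforming meshes}\label{sec:setting}

\subsection{Model problem and decomposition}

Let $I=(0,1)$, $\Omega=(-1,1)\times I$ and $f\in L^2(\Omega)$, and let $\gamma\ge0$ be a constant. We look for $u\in H^1_0(\Omega)$ such that
\begin{equation}\label{eq:global}
a(u,v):=\int_\Omega(\nabla u\cdot\nabla v+\gamma uv)=\int_\Omega fv\qquad\forall v\in H^1_0(\Omega).
\end{equation}
The segment $\Gamma=\{0\}\times I$ splits $\Omega$ into a left half $\widetilde\Omega_1$ and a right half $\widetilde\Omega_2$. For $0<\delta<1$, the overlapping subdomains and their interfaces are
\[
\Omega_1=(-1,\tfrac\delta2)\times I,\qquad \Omega_2=(-\tfrac\delta2,1)\times I,\qquad \Gamma_k=\partial\Omega_k\cap\Omega .
\]
Throughout, $k\in\{1,2\}$ and $\ell=3-k$. In $\Omega_k$ we use the coordinates $(t,y)\in(0,H)\times I$, where $t$ is the distance from $\Gamma_k$ and $H=1+\delta/2$. Thus $\Gamma_\ell$ is the line $t=\delta$.

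For functions of one variable, $(\cdot,\cdot)$ and $\|\cdot\|$ are the $L^2$ inner product and norm, and $\langle v,w\rangle=(v',w')$. We set $\omega_j=j\pi$ and $s_j(y)=\sqrt2\sin(\omega_jy)$. The space $\Tr=H^{1/2}_{00}(I)$ has the norm $\|v\|_{1/2}^2=\sum_j\omega_j(v,s_j)^2$, and it is compactly embedded in $L^2(I)$.

\subsection{Discretization and algebraic form}

Let $X_k$ be the space of continuous piecewise polynomials of degree $p_k$ on a partition of $(0,H)$ that vanish at $H$. Let $\Lambda_k\subset H^1_0(I)$ be the corresponding space on a partition of $I$, which we call the \emph{interface mesh}. The four partitions are unrelated. We set
\[
V_k=X_k\otimes\Lambda_k,\qquad V_k^0=V_k\cap H^1_0(\Omega_k).
\]
We denote by $\Nd_k\subset I$ the set of LGL nodes of $\Lambda_k$, and by $\Int_k$ the Lagrange interpolation operator onto $\Lambda_k$. The discrete ICDD method \cite[Sect.~2.3]{dgq26} reads: find $u_k\in V_k$ such that
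\begin{equation}\label{eq:icdd}
\int_{\Omega_k}(\nabla u_k\cdot\nabla v+\gamma u_kv)=\int_{\Omega_k}fv\quad\forall v\in V_k^0,
\qquad
\lambda_k:=u_k(0,\cdot)=\Int_k\,u_\ell(\delta,\cdot).
\end{equation}

To separate variables, let $e_{k,j}\in\Lambda_k$ be $L^2$-orthonormal eigenfunctions,
\[
\langle e_{k,j},v\rangle=\mu_{k,j}(e_{k,j},v)\quad\forall v\in\Lambda_k,\qquad
\kappa_{k,j}=(\mu_{k,j}+\gamma)^{1/2},
\]
with the eigenvalues in increasing order, so that $\mu_{k,j}\ge\omega_j^2$. Let $\phi_k(\cdot\,;\kappa)$ minimize $\|\phi'\|^2+\kappa^2\|\phi\|^2$ among the $\phi\in X_k$ with $\phi(0)=1$. The discrete harmonic extension of $e_{k,j}$ is $\phi_k(t;\kappa_{k,j})e_{k,j}(y)$. Hence, if $u_k^f\in V_k^0$ is the local solution with zero boundary data,
\[
u_k(\delta,\cdot)=B_k\lambda_k+u_k^f(\delta,\cdot),\qquad\text{where}\quad B_ke_{k,j}=\phi_k(\delta;\kappa_{k,j})\,e_{k,j}.
\]
Problem \eqref{eq:icdd} is therefore equivalent to the Schur complement system
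\begin{equation}\label{eq:schur}
\mathsf\Sigma\begin{bmatrix}\lambda_1\\ \lambda_2\end{bmatrix}=\begin{bmatrix}\chi_1\\ \chi_2\end{bmatrix},\qquad
\mathsf\Sigma=\begin{bmatrix}\mathsf I&-\Int_1B_2\\-\Int_2B_1&\mathsf I\end{bmatrix},\qquad
\chi_k=\Int_k\,u_\ell^f(\delta,\cdot).
\end{equation}

\begin{remark}
The weak and dual variants of ICDD in \cite{dgq26} multiply \eqref{eq:schur} by a mass matrix, by $2\mathsf I-\mathsf\Sigma$, or by both. The matrix $2\mathsf I-\mathsf\Sigma$ is similar to $\mathsf\Sigma$ through $\operatorname{diag}(\mathsf I,-\mathsf I)$. Hence all the variants are singular when $\mathsf\Sigma$ is, and otherwise they have the same solution.
\end{remark}

\subsection{Estimates for the one-dimensional local problems}

The following lemma describes $B_k$ and $u_k^f$ for bilinear elements.

\begin{lemma}\label{lem:1d}
Let $p_k=1$, $\kappa\ge\pi$ and $\phi=\phi_k(\cdot\,;\kappa)$. Then $-1/2<\phi(\delta)<1$.

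Suppose also that the cells of $X_k$ have length at most $h$, that $\delta\le h$, and that $\kappa h\le C_0$. Then $d=(1-\phi(\delta))/\delta$ satisfies
\begin{equation}\label{eq:1d}
d\ge c\kappa,\qquad |d-\kappa\coth(\kappa H)|\le Ch\kappa^2,\qquad\text{and}\qquad \|\phi'\|^2+\kappa^2\|\phi\|^2\le C\kappa .
\end{equation}
Moreover, the Galerkin solution $W\in X_k$ of $-W''+\kappa^2W=F$ with $W(0)=0$ satisfies
\begin{equation}\label{eq:1dsource}
|W(\delta)/\delta-(F,\phi)|\le Ch^{1/2}\|F\|.
\end{equation}
The positive constants $c$ and $C$ depend only on $C_0$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:1d}.
\end{proof}

\section{Variational structure and convergence for bilinear elements}\label{sec:bilinear}

In this section and the next, $p_1=p_2=1$. We first rewrite \eqref{eq:icdd} in terms of fluxes, and then use the new form to study the limit $h\to0$.

\subsection{Flux formulation of the interface conditions}

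We define the \emph{discrete fluxes} and their sum by
\[
q_k=\frac{u_k(\delta,\cdot)-u_k(0,\cdot)}{\delta}\in\Lambda_k,\qquad q=q_1+q_2 .
\]
The coordinate $t$ runs in opposite directions in the two subdomains, so $q$ measures the flux imbalance. With $D_k=(\mathsf I-B_k)/\delta$ and $\eta_k=u_k^f(\delta,\cdot)/\delta$, we have
\begin{equation}\label{eq:ntd}
\lambda_k=D_k^{-1}(\eta_k-q_k).
\end{equation}
On $\Lambda_k$ we introduce the forms
\[
b_k(v,w)=\langle(D_k^{-1}-\tfrac\delta2)v,w\rangle,\qquad F_k(v)=\langle D_k^{-1}\eta_k,v\rangle .
\]
The operator $D_k^{-1}-\frac\delta2=\frac\delta2(\mathsf I+B_k)(\mathsf I-B_k)^{-1}$ is diagonal in the basis $e_{k,j}$. By Lemma \ref{lem:1d}, it is well defined and $b_k$ is symmetric positive definite.

A \emph{gap} is an interval between consecutive points of $\Nd_1\cup\Nd_2\cup\{0,1\}$. It is \emph{mixed} if it has one endpoint in $\Nd_1\setminus\Nd_2$ and the other in $\Nd_2\setminus\Nd_1$. Let $\Lambda$ be the space of the functions in $H^1_0(I)$ that are affine on each gap and vanish at the \emph{common nodes} $\Nd_1\cap\Nd_2$. For $v\in\Lambda$, let $v^\sharp\in\Lambda$ be equal to $v$ on $\Nd_1$ and to $-v$ on $\Nd_2$. The \emph{penalty form} is
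\[
M(v,w)=\tfrac\delta4\big(\langle v,w\rangle+\langle v^\sharp,w^\sharp\rangle\big),\qquad v,w\in\Lambda .
\]
Computing gap by gap, we find
\begin{equation}\label{eq:M}
M(v,v)=\sum_{(y,z)\text{ mixed}}\frac{\delta}{z-y}\,\frac{v(y)^2+v(z)^2}{2}+\frac\delta2\sum_{(y,z)\text{ not mixed}}\int_y^z|v'|^2 .
\end{equation}
We call a pair $(v_1,v_2)\in\Lambda_1\times\Lambda_2$ \emph{admissible} if $v_1+v_2\in\Lambda$.

\begin{theorem}\label{thm:penalty}
Let $p_1=p_2=1$. For all tensor-product meshes and all $\delta\in(0,1)$, the matrix $\mathsf\Sigma$ is invertible. The pair of fluxes $(q_1,q_2)$ is the unique minimizer, among admissible pairs, of
\[
\mathcal J(v_1,v_2)=\sum_{k=1}^2\big[b_k(v_k,v_k)-2F_k(v_k)\big]+M(v_1+v_2,v_1+v_2).
\]
Equivalently, it is admissible and, for every admissible pair $(v_1,v_2)$,
\begin{equation}\label{eq:EL}
\sum_kb_k(q_k,v_k)+M(q,v_1+v_2)=\sum_kF_k(v_k).
\end{equation}
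\end{theorem}

\begin{proof}
Let $(u_1,u_2)$ solve \eqref{eq:icdd}, and set $\zeta_k=\lambda_k+\frac\delta2q_k$. The interface condition $\lambda_k=\lambda_\ell+\delta q_\ell$ on $\Nd_k$ becomes
\[
\zeta_1-\zeta_2=\tfrac\delta2q\ \text{ on }\Nd_1,\qquad \zeta_1-\zeta_2=-\tfrac\delta2q\ \text{ on }\Nd_2 .
\]
Thus $q$ vanishes at the common nodes, and $\zeta_1-\zeta_2=\frac\delta2q^\sharp$.

Let $(v_1,v_2)$ be admissible and $v=v_1+v_2$. If $w\in\Lambda_k$, then $\langle w,\psi\rangle$ depends only on the values of $\psi\in H^1_0(I)$ on $\Nd_k$, because $w''$ is supported there. Taking $w=\zeta_k$ and then $w=v_k$, we obtain
\begin{align*}
\langle\zeta_1+\zeta_2,v\rangle&=\langle\zeta_1-\zeta_2,v^\sharp\rangle=\tfrac\delta2\langle q^\sharp,v^\sharp\rangle,\\
\langle\zeta_1-\zeta_2,v_1-v_2\rangle&=\tfrac\delta2\langle q^\sharp,v_1-v_2\rangle=\tfrac\delta2\langle q,v\rangle .
\end{align*}
Half the sum of these identities is $\sum_k\langle\zeta_k,v_k\rangle=M(q,v)$. By \eqref{eq:ntd}, $\langle\zeta_k,v_k\rangle=F_k(v_k)-b_k(q_k,v_k)$. This proves \eqref{eq:EL}, which is the Euler equation of the strictly convex functional $\mathcal J$. If $f=0$, it gives $q_k=0$, and then $\lambda_k=0$ by \eqref{eq:ntd}. Hence the square matrix $\mathsf\Sigma$ is invertible.
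\end{proof}

\subsection{Compactness of the discrete solutions}

We now consider sequences of discretizations.

\begin{assumption}\label{ass:mesh}
We have $p_1=p_2=1$, $0<\delta\le h<1$ and $h\to0$. The cells of all four partitions have length at most $h$. The cells of the two interface meshes have length at least $c_0h$, with $c_0>0$ fixed.
\end{assumption}

No lower bound is imposed on the cells in the direction $t$, or on the distance between nodes of different meshes. Until the end of Sect.~\ref{sec:limit}, the constants $c$ and $C$ depend only on $c_0$ and $\gamma$. To compare functions on $\Omega_k$ and $\widetilde\Omega_k$, we use the dilation in $x$ that maps one onto the other. It tends to the identity, so it does not affect limits in $L^2$ or $H^1$.

For $\psi\in H^1_0(I)$, let $\|\psi\|_h^2=\|\psi\|_{1/2}^2+h\|\psi'\|^2$. The standard inverse and interpolation estimates give
\begin{equation}\label{eq:standard}
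\|v\|_h\le C\|v\|_{1/2}\quad(v\in\Lambda_k),\qquad
\|\Int_k\psi\|_{1/2}+h^{-1/2}\|\psi-\Int_k\psi\|\le C\|\psi\|_h .
\end{equation}

We denote continuous counterparts by a bar. In $\widetilde\Omega_k$ we take $t=|x|$, and we set
\[
\bar\kappa_j=(\omega_j^2+\gamma)^{1/2},\qquad \bar d_j=\bar\kappa_j\coth\bar\kappa_j,\qquad
\bar\eta_{k,j}=\int_{\widetilde\Omega_k}f\,\frac{\sinh(\bar\kappa_j(1-t))}{\sinh\bar\kappa_j}\,s_j(y).
\]
The forms
\[
\bar b(v,w)=\sum_j\frac{\omega_j^2}{\bar d_j}(v,s_j)(w,s_j),\qquad
\bar F_k(w)=\sum_j\frac{\omega_j^2}{\bar d_j}\,\bar\eta_{k,j}\,(w,s_j)
\]
are continuous on $\Tr$. For $v\in\Tr$, let $U_k[v]$ solve $-\Delta U+\gamma U=f$ in $\widetilde\Omega_k$, with $\partial_tU=v$ on $\Gamma$ and $U=0$ on the rest of the boundary. Its trace on $\Gamma$ has sine coefficients $(\bar\eta_{k,j}-(v,s_j))/\bar d_j$. Therefore this trace belongs to $H^1_0(I)$, and
\begin{equation}\label{eq:trace}
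\langle U_k[v]|_\Gamma,w\rangle=\bar F_k(w)-\bar b(v,w),
\end{equation}
where the left-hand side extends by continuity to all $w\in\Tr$.

\begin{lemma}\label{lem:forms}
Let Assumption \ref{ass:mesh} hold.
\begin{enumerate}
\item[(a)] For $v\in\Lambda_k$, we have $c\|v\|_{1/2}^2\le b_k(v,v)\le C\|v\|_{1/2}^2$ and $|F_k(v)|\le C\|f\|_{L^2(\Omega)}\|v\|_{1/2}$.
\item[(b)] Let $v^h,w^h\in\Lambda_k$ converge weakly in $\Tr$ to $v,w$. Then $F_k(v^h)\to\bar F_k(v)$. For each fixed $j$, the $j$th term in the eigenfunction expansion of $b_k(v^h,v^h)$ tends to the $j$th term of $\bar b(v,v)$. In particular, $\liminf b_k(v^h,v^h)\ge\bar b(v,v)$. If $b_k(v^h,v^h)\to\bar b(v,v)$, then $b_k(v^h,w^h)\to\bar b(v,w)$.
\item[(c)] If the fluxes $q_k$ converge weakly in $\Tr$ to $\bar q_k$, then $u_k\to U_k[\bar q_k]$ in $H^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:forms}.
\end{proof}

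We say that ICDD \emph{converges to} $\bar u\in H^1_0(\Omega)$ if $\|u_k-\bar u\|_{H^1(\Omega_k)}\to0$ for $k=1,2$.

\begin{corollary}\label{cor:compact}
Let Assumption \ref{ass:mesh} hold. Then
\begin{equation}\label{eq:apriori}
\|q_1\|_{1/2}^2+\|q_2\|_{1/2}^2+M(q,q)\le C\|f\|^2_{L^2(\Omega)}.
\end{equation}
Every subsequence has a further subsequence along which $q_k\rightharpoonup\bar q_k$ in $\Tr$ and ICDD converges to a function $\bar u\in H^1_0(\Omega)$, equal to $U_k[\bar q_k]$ in $\widetilde\Omega_k$. With $\bar q=\bar q_1+\bar q_2$,
\begin{equation}\label{eq:limitweak}
a(\bar u,v)+\int_\Gamma\bar q\,v=\int_\Omega fv\qquad\forall v\in H^1_0(\Omega).
\end{equation}
In particular, $\bar u=u$ if and only if $\bar q=0$.
\end{corollary}

\begin{proof}
Taking $v_k=q_k$ in \eqref{eq:EL} and using Lemma \ref{lem:forms}(a) gives \eqref{eq:apriori}. We extract weak limits and apply Lemma \ref{lem:forms}(c). At each point of $\Nd_1\cup\Nd_2$, the difference $\lambda_1-\lambda_2$ equals $\delta q_2$ or $-\delta q_1$. Hence
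\[
\|\lambda_1-\lambda_2\|_{L^\infty(I)}\le C\delta h^{-1/2}\max_k\|q_k\|\to0 .
\]
The two limits thus have the same trace on $\Gamma$, and Green's formula gives \eqref{eq:limitweak}.
\end{proof}

\subsection{A necessary and sufficient condition for convergence}

We define
\begin{equation}\label{eq:sigma}
P(v)=\sum_{y\in\Nd_1}\frac{\delta}{\dist(y,\Nd_2)}\,v(y)^2,\qquad
\sigma=\inf_{0\ne v\in\Lambda_1}\frac{\|v\|_{1/2}^2+P(v)}{\|v\|^2}.
\end{equation}
The term of a common node $y$ is understood to be $0$ if $v(y)=0$, and $+\infty$ otherwise. The number $\sigma\in(0,\infty]$ depends only on $\delta$, $\Nd_1$ and $\Nd_2$.

\begin{theorem}\label{thm:criterion}
Let Assumption \ref{ass:mesh} hold. Then
\begin{equation}\label{eq:imbalance}
\|q_1+q_2\|\le C\,(\sigma^{-1/2}+h^{1/2})\,\|f\|_{L^2(\Omega)}.
\end{equation}
Moreover, ICDD converges to the solution of \eqref{eq:global} for every $f\in L^2(\Omega)$ if and only if $\sigma\to\infty$.
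\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:PM}
P(v)\le CM(v,v),\qquad M(v,v)\le C\big(P(v)+\delta\|v'\|^2\big)\qquad\forall v\in\Lambda .
\end{equation}
Let $y\in\Nd_1\setminus\Nd_2$, and let $z$ be a nearest point of $\Nd_2$. The function $v+v^\sharp$ equals $2v(y)$ at $y$ and vanishes at $z$. Hence $4v(y)^2/|y-z|$ is at most the integral of $|(v+v^\sharp)'|^2$ between $y$ and $z$. Since $|y-z|\le h$, these intervals have bounded overlap, and the first inequality follows. Next, if a mixed gap has endpoints $y\in\Nd_1$ and $z\in\Nd_2$, then
\[
|y-z|\ge\dist(y,\Nd_2),\qquad v(z)^2\le2v(y)^2+2|y-z|\,\Big|\int_y^z|v'|^2\Big| .
\]
Inserting these bounds into \eqref{eq:M} gives the second inequality.

\emph{Sufficiency.} We have $P(\Int_1q)=P(q)$. By \eqref{eq:standard}, \eqref{eq:apriori} and \eqref{eq:PM},
\[
\|\Int_1q\|\le C\sigma^{-1/2}\|f\|_{L^2(\Omega)},\qquad \|q-\Int_1q\|\le Ch^{1/2}\|f\|_{L^2(\Omega)}.
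\]
This proves \eqref{eq:imbalance}. If $\sigma\to\infty$, every limit in Corollary \ref{cor:compact} has $\bar q=0$, so ICDD converges to $u$.

\emph{Necessity.} Suppose that $\sigma$ is bounded along a subsequence. Then there are $v^h\in\Lambda_1$ with $\|v^h\|=1$ such that $\|v^h\|_{1/2}$ and $P(v^h)$ are bounded. The pair $(v^h,0)$ is admissible, and $M(v^h,v^h)$ is bounded by \eqref{eq:PM} and \eqref{eq:standard}. After extraction, $v^h\rightharpoonup v$ in $\Tr$, with $\|v\|=1$. We choose $j$ such that $(v,s_j)\ne0$, and $f$ such that $u=\cos(\pi x/2)s_j(y)$.

Assume that ICDD converges to $u$. Along a subsequence given by Corollary \ref{cor:compact}, we have $\bar q=0$. By \eqref{eq:EL}, Lemma \ref{lem:forms}(b) and \eqref{eq:trace},
\[
\sum_kb_k(q_k,q_k)+M(q,q)=\sum_kF_k(q_k)\longrightarrow\sum_k\bar b(\bar q_k,\bar q_k)+\langle s_j,\bar q\rangle=\sum_k\bar b(\bar q_k,\bar q_k).
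\]
The lower semicontinuity in Lemma \ref{lem:forms}(b) forces $M(q,q)\to0$ and $b_k(q_k,q_k)\to\bar b(\bar q_k,\bar q_k)$. Testing \eqref{eq:EL} with $(v^h,0)$, we now obtain
\[
\omega_j^2(v,s_j)=\bar F_1(v)-\bar b(\bar q_1,v)=\lim\big[F_1(v^h)-b_1(q_1,v^h)\big]=\lim M(q,v^h)=0,
\]
which is a contradiction.
\end{proof}

\begin{corollary}\label{cor:h2}
Let Assumption \ref{ass:mesh} hold. If $\delta/h^2\to\infty$, then ICDD converges to $u$ for every $f$. For uniform interface meshes with $n$ and $n+1$ cells, this condition is also necessary.
\end{corollary}

\begin{proof}
Since $\dist(y,\Nd_2)\le h$, we have $\sigma\ge c\delta/h^2$. For the uniform meshes, $\dist(y,\Nd_2)=\min\{y,1-y\}/(n+1)$ for $y\in\Nd_1$. The choice $v=\Int_1s_1$ in \eqref{eq:sigma} then gives $\sigma\le C(1+\delta n^2)$.
\end{proof}

\section{The limit problem for uniform interface meshes}\label{sec:limit}

Corollary \ref{cor:h2} describes the worst case. We now show that most pairs of uniform meshes tolerate a thinner overlap, and we identify the limit when the overlap is too thin. We write $\nz{x}$ for the distance from $x$ to the nearest integer.

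\begin{assumption}\label{ass:uniform}
The interface meshes are uniform, with $n_1<n_2$ cells. The number
\[
K=\max\Big\{\frac1{j\,\nz{jn_2/n_1}}:\ j\in\mathbb N,\ jn_2/n_1\notin\mathbb Z\Big\},
\]
with $K=1$ if $n_1$ divides $n_2$, satisfies $\log K=o(\sqrt{\log n_1})$.
\end{assumption}

\begin{remark}\label{rem:generic}
The condition on $K$ is mild. Fix $n_1$ and $j<n_1$, and let $n_2$ range over $(n_1,2n_1]$. Then $jn_2/n_1$ is equidistributed on a finite subgroup of $\mathbb R/\mathbb Z$, so $0<\nz{jn_2/n_1}<\epsilon$ holds for a fraction at most $2\epsilon$ of the values of $n_2$. Summing over $j$ shows that $K\le\log^2n_1$ for all but a fraction $\mathcal O(1/\log n_1)$ of them. It is also classical that $K$ is at most $2$ plus the largest partial quotient of $n_2/n_1$ (see \cite[Ch.~5]{niederreiter}). In particular, $K$ is bounded if $n_2/n_1$ is a ratio of consecutive Fibonacci numbers.
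\end{remark}

For $0<\alpha<\infty$, let $u^\alpha$ be the unique solution in $\{v\in H^1_0(\Omega):v|_\Gamma\in H^1_0(I)\}$ of the Ventcel transmission problem
\begin{equation}\label{eq:ventcel}
a(u^\alpha,v)+\frac1\alpha\int_\Gamma\partial_yu^\alpha\,\partial_yv=\int_\Omega fv
\end{equation}
for all $v$ in the same space. We set $u^\infty=u$, and we let $u^0$ solve the two decoupled problems in $\widetilde\Omega_1$ and $\widetilde\Omega_2$ with zero Dirichlet data. For $\alpha<\infty$, we have $u^\alpha=u$ only if $u$ vanishes on $\Gamma$.

\begin{theorem}\label{thm:limit}
Let Assumptions \ref{ass:mesh} and \ref{ass:uniform} hold, and suppose that
\begin{equation}\label{eq:alpha}
2\delta\,n_1n_2\log n_1+\frac{\pi\gcd(n_1,n_2)}{2\log n_1}\longrightarrow\alpha\in[0,\infty].
\end{equation}
Then ICDD converges to $u^\alpha$ for every $f\in L^2(\Omega)$.
\end{theorem}

The first term in \eqref{eq:alpha} comes from the mixed gaps, and the second from the common nodes. Before the proof, we describe the mixed gaps. Let $g=\gcd(n_1,n_2)$, $m=n_1/g$ and $m'=n_2/g$. The common nodes are $i/g$, with $0<i<g$. For a node $y_i=i/n_1$, let $j(i)\in\{0,\dots,m-1\}$ be the residue of $im'$ modulo $m$. This node is common exactly when $j(i)=0$. Since $n_2>n_1$, each of the other nodes $y_i$ is adjacent to two mixed gaps, of lengths
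\[
\frac{j(i)}{mn_2}\qquad\text{and}\qquad\frac{m-j(i)}{mn_2},
\]
and every mixed gap arises in this way. For $m\ge2$, we collect the weights of these gaps in the measure
\begin{equation}\label{eq:nu}
\sum_{i:\,j(i)\ne0}\delta mn_2\Big(\frac1{j(i)}+\frac1{m-j(i)}\Big)\boldsymbol\delta_{y_i}=T\nu,\qquad
T=2\delta n_1n_2\sum_{j=1}^{m-1}\frac1j .
\end{equation}
Here $\boldsymbol\delta_y$ is the Dirac mass at $y$, and $\nu$ is a probability measure. The triangle inequality in \eqref{eq:M} gives
\begin{equation}\label{eq:Mnu}
\Big|M(v,v)^{1/2}-\Big(T\int v^2\,d\nu\Big)^{1/2}\Big|\le\delta^{1/2}\|v'\|\le(\delta/h)^{1/2}\|v\|_h\qquad\forall v\in\Lambda .
\end{equation}

\begin{lemma}\label{lem:equi}
If $m\ge2$, then
\[
\Big|\int\psi\,d\nu-\int_I\psi\,dy\Big|\le C\,\frac{\log K}{\sqrt{\log m}}\,\|\psi\|_h\qquad\forall\psi\in H^1_0(I).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:equi}.
\end{proof}

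\paragraph{Proof of Theorem \ref{thm:limit}.}
We write $n=n_1$. It suffices to prove that $\bar u=u^\alpha$ along any subsequence given by Corollary \ref{cor:compact}. We may assume that the two terms in \eqref{eq:alpha} have limits $\alpha_1,\alpha_2\in[0,\infty]$.

\smallskip
\emph{Step 1. Sine expansions.} On a uniform mesh, $e_{k,j}$ is proportional to $\Int_ks_j$ for $1\le j<n_k$, and
\[
\|(\Int_ks_j)'\|^2=4n_k^2\sin^2\frac{\omega_j}{2n_k},\qquad \|\Int_ks_j\|^2=\frac13\Big(2+\cos\frac{\omega_j}{n_k}\Big).
\]
Let $\beta_{k,j}=b_k(\Int_ks_j,\Int_ks_j)$. By Lemma \ref{lem:1d},
\begin{equation}\label{eq:beta}
cj\le\beta_{k,j}\le Cj,\qquad\text{and}\qquad \frac{\beta_{k,j}}{\pi j}\to1\ \text{ uniformly for } j\in R:=[\log^2n,\ n/\log n].
\end{equation}
For an integer $r\ge1$ not divisible by $g$, let $\mathcal C_r$ be the set of the $j\ge1$ with $j\equiv\pm r\pmod{2g}$, and let $\epsilon_{r,j}$ be the corresponding sign. At the common nodes, $s_j=\epsilon_{r,j}s_r$ if $j\in\mathcal C_r$, and $s_j=0$ if $g$ divides $j$. There is exactly one element of $\mathcal C_r$ between any two consecutive multiples of $g$. Hence, if $g=\mathcal O(\log n)$,
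\begin{equation}\label{eq:harmonic}
\sum_{j\in\mathcal C_r\cap R}\frac1j=(1+o(1))\frac{\log n}{g},\qquad
\sum_{j\in\mathcal C_r\setminus R,\ g<j<n_2}\frac1j=\frac{\mathcal O(\log\log n)}{g}.
\end{equation}

\smallskip
\emph{Step 2. The common nodes.} We claim that $\bar q=0$ if $\alpha_2=\infty$, and that otherwise
\begin{equation}\label{eq:liminf}
\liminf\sum_kb_k(q_k,q_k)\ge\sum_k\bar b(\bar q_k,\bar q_k)+\alpha_2\|\bar q\|^2 .
\end{equation}
For $\alpha_2=0$, this follows from Lemma \ref{lem:forms}(b). Let $\alpha_2>0$, so that $g\to\infty$, and write $q_k=\sum_j\hat q_{k,j}\Int_ks_j$. The function $q$ vanishes at the common nodes, where $s_1,\dots,s_{g-1}$ are linearly independent. Thus $\sum_k\sum_{j\in\mathcal C_r}\epsilon_{r,j}\hat q_{k,j}=0$ for $r<g$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
(\hat q_{1,r}+\hat q_{2,r})^2\le S_r\sum_k\sum_{j\in\mathcal C_r,\ j>g}\beta_{k,j}\,\hat q_{k,j}^2,\qquad
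S_r=\sum_k\sum_{j\in\mathcal C_r,\ g<j<n_k}\frac1{\beta_{k,j}} .
\end{equation}
For fixed $r$, the left-hand side tends to $(\bar q,s_r)^2$. If $\alpha_2=\infty$, then $S_r\le C(\log n)/g\to0$, and \eqref{eq:apriori} gives $\bar q=0$. If $\alpha_2<\infty$, then \eqref{eq:beta} and \eqref{eq:harmonic} give
\[
S_r=(1+o(1))\frac{2\log n}{\pi g}\longrightarrow\frac1{\alpha_2}.
\]
Fix $J$. In $\sum_kb_k(q_k,q_k)$, we treat the modes $j\le J$ by Lemma \ref{lem:forms}(b), and the modes $j>g$ by summing \eqref{eq:CS} over the disjoint classes $\mathcal C_1,\dots,\mathcal C_J$. Letting $J\to\infty$ proves \eqref{eq:liminf}.

The case $\alpha_2=\infty$ of the theorem is now settled by Corollary \ref{cor:compact}. From here on $\alpha_2<\infty$. Then $g=\mathcal O(\log n)$, $\log m/\log n\to1$ and $T\to\alpha_1$, and the factor $\log K/\sqrt{\log m}$ in Lemma \ref{lem:equi} tends to zero.

\smallskip
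\emph{Step 3. The mixed gaps.} For $\varphi\in C_c^\infty(I)$, the functions $2\varphi q-\varphi^2$ are bounded in the norm $\|\cdot\|_h$. By Lemma \ref{lem:equi},
\[
\int q^2\,d\nu\ge\int(2\varphi q-\varphi^2)\,d\nu\longrightarrow2(\varphi,\bar q)-\|\varphi\|^2 .
\]
Hence $\liminf\int q^2\,d\nu\ge\|\bar q\|^2$. If $\alpha_1=\infty$, then \eqref{eq:Mnu} and \eqref{eq:apriori} give $\bar q=0$, which settles this case. From here on $\alpha<\infty$. Then $\delta/h\to0$, and \eqref{eq:Mnu} gives $\liminf M(q,q)\ge\alpha_1\|\bar q\|^2$. Together with \eqref{eq:liminf}, this yields
\begin{equation}\label{eq:lower}
\liminf\mathcal J(q_1,q_2)\ge\bar{\mathcal J}(\bar q_1,\bar q_2),\qquad
\bar{\mathcal J}(v_1,v_2):=\sum_k\big[\bar b(v_k,v_k)-2\bar F_k(v_k)\big]+\alpha\|v_1+v_2\|^2 .
\end{equation}

\smallskip
\emph{Step 4. Comparison functions.} Let $v_1,v_2\in\operatorname{span}\{s_1,\dots,s_J\}$ and $v=v_1+v_2$. For $r\le J$, set $z_r=0$ if $g$ divides $r$, and otherwise
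\[
z_r=\Big(\sum_{j\in\mathcal C_r\cap R}\frac1j\Big)^{-1}\sum_{j\in\mathcal C_r\cap R}\frac{\epsilon_{r,j}}{j}\,s_j .
\]
Then $z_r=s_r$ at the common nodes, and $|z_r|\le\sqrt2$. Hence the functions
\[
v_k^h=\Int_k\Big(v_k-\frac12\sum_{r\le J}(v,s_r)\,z_r\Big)
\]
are uniformly bounded and form an admissible pair. If $z_r\ne0$, then \eqref{eq:beta} and \eqref{eq:harmonic} give
\[
b_k(\Int_kz_r,\Int_kz_r)=(1+o(1))\frac{\pi g}{\log n}\longrightarrow2\alpha_2 .
\]
If $\alpha_2>0$, then eventually $g>J$, and different $z_r$ contain different modes. If $\alpha_2=0$, all these energies tend to zero. In both cases the modes of $z_r$ tend to infinity, so $v_k^h\rightharpoonup v_k$ in $\Tr$ and
\[
\sum_kb_k(v_k^h,v_k^h)\longrightarrow\sum_k\bar b(v_k,v_k)+\alpha_2\|v\|^2 .
\]
The sum $v^h=v_1^h+v_2^h$ is bounded both in $L^\infty(I)$ and in the norm $\|\cdot\|_h$. Hence $\|(v^h)^2\|_h$ is bounded. Lemma \ref{lem:equi} gives $\int(v^h)^2\,d\nu\to\|v\|^2$, and \eqref{eq:Mnu} gives $M(v^h,v^h)\to\alpha_1\|v\|^2$. We conclude that $\mathcal J(v_1^h,v_2^h)\to\bar{\mathcal J}(v_1,v_2)$.

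\smallskip
\emph{Step 5. Identification of the limit.} By Theorem \ref{thm:penalty}, $\mathcal J(q_1,q_2)\le\mathcal J(v_1^h,v_2^h)$. By \eqref{eq:lower}, Step 4 and the density of finite sine sums, $(\bar q_1,\bar q_2)$ minimizes $\bar{\mathcal J}$ over $\Tr\times\Tr$. In view of \eqref{eq:trace}, the Euler equation is
\[
\langle\bar u|_\Gamma,w\rangle=\alpha\,(\bar q,w)\qquad\forall w\in\Tr .
\]
If $\alpha=0$, then $\bar u|_\Gamma=0$, so $\bar u=u^0$. If $\alpha>0$, substituting this identity into \eqref{eq:limitweak} gives \eqref{eq:ventcel}.
\hfill$\square$

\begin{remark}
Under Assumptions \ref{ass:mesh} and \ref{ass:uniform}, if $g=\mathcal O(\log n_1)$, then ICDD converges to $u$ for all $f$ exactly when $\delta\gg h^2/\log(1/h)$. This covers almost all pairs with $N\le n_1<n_2\le2N$ as $N\to\infty$, by Remark \ref{rem:generic} and because only a fraction $\mathcal O(1/G)$ of them have $g>G$. Corollary \ref{cor:h2} shows that the condition on $K$ cannot be dropped: for $n_2=n_1+1$, we have $K=n_1$ and the critical overlap is $h^2$.

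If $g\gg\log n_1$, Step 2 gives convergence to $u$ for every $\delta\le h$, without any condition on $K$. It is not enough that $g\to\infty$, although $\Lambda_1\cap\Lambda_2$ then approximates every trace. For example, if $K$ is bounded, $1\ll g\ll\log n_1$ and $\delta=h^3$, the limit is $u^0$.
\end{remark}

\section{Singular interface matrices for higher degrees}\label{sec:singular}

Theorem \ref{thm:penalty} relies on the fact that piecewise linear interpolation is an orthogonal projection in $H^1_0(I)$. For higher degrees, interpolating back and forth between two meshes can amplify a function.

\begin{lemma}\label{lem:block}
Let $2\le p_1\le p_2$ and $p_2\ge3$. There exist an interval, two partitions of it, and a number $\mu_*>1$ with the following property. On the piecewise polynomials of degree $p_1$ on the first partition that vanish at the ends of the interval,
\[
\det(\mathsf I-\rho\,\Int_1\Int_2)=(1-\rho)^{p_1-1}(1-\rho\mu_*)\qquad\forall\rho\in\mathbb R .
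\]
\end{lemma}

\begin{proof}
Let $0=z_0<\dots<z_{p_2}=1$ be the LGL nodes of degree $p_2$. We choose LGL nodes $x_0<\dots<x_{p_1}$ of degree $p_1$ on another interval so that
\begin{equation}\label{eq:nodes}
x_0=z_1,\qquad x_1\in(z_j,z_{j+1})\ \text{ for an even } j\ge2,\qquad x_2>1 .
\end{equation}
To see that this is possible, recall that the distance between consecutive LGL nodes is smallest at the two ends, by Sturm's comparison theorem. Hence $x_2\ge2x_1-z_1$ and $z_1\le1/p_2$. If $p_2$ is odd, we take $j=p_2-1$ and $x_1$ close to $1$. If $p_2$ is even, we take $j=p_2-2$ and $x_1$ close to $z_{p_2-1}=1-z_1$. In this case $2x_1-z_1$ is close to $2-3z_1$, which exceeds $1$ because $p_2\ge4$.

On $(0,x_{p_1})$, let the first partition have the vertices $0,x_0,x_{p_1}$, and let the second have the vertices $0,1,x_2,\dots,x_{p_1}$. Consider the matrix of $\Int_1\Int_2$ in the nodal basis. The columns of the nodes in $(0,z_1)$ vanish, because this interval contains no node of the second mesh. The $p_1-1$ nodes $x_0,x_2,\dots,x_{p_1-1}$ belong to both meshes, so their rows are rows of the identity. The formula therefore holds, with $\mu_*$ equal to the diagonal entry of the remaining node $x_1$.

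Let $L_1$ be the Lagrange polynomial of $x_1$ among the $x_i$, and let $L_2$ be that of $z_0$ among the $z_i$. The basis function of $x_1$ equals $L_1$ at $z_1,\dots,z_{p_2}$ and vanishes at $z_0$. Since $p_1\le p_2$, its interpolant on $[0,1]$ is $L_1-L_1(0)L_2$. Thus
\[
\mu_*=1-L_1(0)\,L_2(x_1).
\]
Between $0$ and $x_1$, the polynomial $L_1$ changes sign once and $L_2$ changes sign $j$ times. Hence $L_1(0)<0<L_2(x_1)$, and $\mu_*>1$.
\end{proof}

For example, $p_1=2$, $p_2=3$ and $x_1=0.85$ give $\mu_*\approx1.065$. We now choose the overlap so that the damping by $B_1$ and $B_2$ exactly cancels this amplification.

\begin{theorem}\label{thm:singular}
Let $\min\{p_1,p_2\}\ge2$ and $\max\{p_1,p_2\}\ge3$. There is a constant $c>0$, depending only on the degrees, with the following property. For every integer $n\ge2$, there exist an overlap $\delta\in[c/n,2/n]$ and tensor-product meshes with all cell sides in $[c/n,2/n]$ such that $\mathsf\Sigma$ is singular. For this discretization, there is an $f\in C_c^\infty(\Omega)$ for which \eqref{eq:icdd} has no solution.
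\end{theorem}

\begin{proof}
By symmetry, we may assume that $p_1\le p_2$. In this proof, constants depend only on the degrees.

We divide $I$ into $Nn$ equal blocks, where the integer $N$ will be fixed below. On the first block we place scaled copies of the partitions of Lemma \ref{lem:block}, and we extend them by successive reflections. Let $W_k\subset\Lambda_k$ consist of the functions obtained by successive odd reflections of a function that vanishes at the ends of the first block. The symmetry of the LGL nodes gives $\Int_\ell W_k\subset W_\ell$. The odd extension of a discrete Dirichlet eigenfunction of the block is a discrete eigenfunction on $I$, since the equation at each block endpoint holds by parity. Hence $W_k$ is spanned by eigenfunctions with eigenvalues at least $(\pi Nn)^2$, and $W_1\times W_2$ is invariant under $\mathsf\Sigma$.

In the direction $t$ we take $n$ equal cells of length $H/n$. We let $\delta=\tau H/n$ with $\tau\in(0,1)$, that is, $\delta=\tau/(n-\tau/2)$. We rescale these cells to unit length. For the eigenfunctions in $W_k$, the function $\phi=\phi_k$ then minimizes $\|\phi\|^2+\varepsilon\|\phi'\|^2$ on $(0,n)$, with $\varepsilon\le(\pi N)^{-2}$. Let $\psi_k$ be the minimizer for $\varepsilon=0$. Comparison with $(1-t)_+$ bounds $\|\phi\|$ and $\|\psi_k\|$ independently of $n$. The two Euler equations and the inverse inequality give
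\[
\|\phi-\psi_k\|^2=-\varepsilon(\phi',\phi'-\psi_k')\le C\varepsilon\|\phi-\psi_k\| .
\]
Using inverse inequalities again, we find that $\|\phi-\psi_k\|_{L^\infty}\le CN^{-2}$, and that $\psi_k$ is bounded and Lipschitz uniformly in $n$. Therefore $B_k=\psi_k(\tau)\mathsf I+\mathcal O(N^{-2})$ on $W_k$, in the $L^2$ operator norm. After scaling, the spaces $W_k$ and the interpolation operators are those of Lemma \ref{lem:block}. With $\rho=\psi_1\psi_2$, we obtain
\begin{equation}\label{eq:det}
\det\big(\mathsf\Sigma|_{W_1\times W_2}\big)=(1-\rho(\tau))^{p_1-1}(1-\rho(\tau)\mu_*)+\mathcal O(N^{-2}),
\end{equation}
uniformly in $n$ and $\tau$.

Since $p_k\ge2$, the function $\psi_k$ is orthogonal to $t(1-t)$ on the first cell. Hence $\rho(\tau_0)=0$ for some $\tau_0\in(0,1)$. Fix $\rho_*\in(1/\mu_*,1)$. As $\rho(0)=1$, there is a $\tau_*\in(0,\tau_0)$ with $\rho(\tau_*)=\rho_*$, and $\tau_*\ge c$ by the Lipschitz bound. For $N$ large enough, depending only on the degrees, the determinant \eqref{eq:det} is negative at $\tau_*$ and positive at $\tau_0$. It is continuous in $\tau$, so it vanishes in between. This proves the first assertion.

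For the second, let $(\xi_1,\xi_2)\ne0$ be a pair of linear functionals that annihilates the range of $\mathsf\Sigma$. Then $\xi_\ell=\xi_k\circ\Int_kB_\ell$. Let $w_\ell\in V_\ell^0$, extended by zero to $\Omega$, satisfy
\[
a(w_\ell,v)=\xi_k(\Int_kv(\delta,\cdot))\qquad\forall v\in V_\ell^0 .
\]
If \eqref{eq:schur} is solvable, then $0=\sum_k\xi_k(\chi_k)=\int_\Omega f(w_1+w_2)$. It remains to show that $w_1+w_2\ne0$. Otherwise, each $w_\ell$ would vanish outside the overlap. The overlap is a proper part of the first column of elements, so $w_\ell=0$. The traces $v(\delta,\cdot)$ of $V_\ell^0$ fill $\Lambda_\ell$, so $\xi_k\circ\Int_k=0$ on $\Lambda_\ell$. This gives $\xi_1=\xi_2=0$, a contradiction.
\end{proof}

\section{Conclusions and future work}

We have analyzed non-conforming ICDD with a thin overlap, for a constant-coefficient problem on two rectangles with tensor-product meshes. With bilinear elements, the method is always solvable, but away from the common nodes it imposes the flux balance only through a penalty proportional to $\delta$. On quasi-uniform interface meshes, the eigenvalue \eqref{eq:sigma} decides whether this penalty is strong enough. On uniform interface meshes satisfying Assumption \ref{ass:uniform}, the quantity in \eqref{eq:alpha} determines the limit problem. When it stays bounded, even an exact solution of the interface system approximates a different boundary value problem.

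For degrees at least $2$, one of which is at least $3$, the interface system itself can be singular. The meshes that we use to show this are specially constructed, and their aspect ratio is fixed but may be large. We make no claim about how often singular configurations occur in practice.

Several cases remain open. We do not know whether $\mathsf\Sigma$ is always invertible on tensor-product meshes for the pairs of degrees $(2,2)$ and $(1,p)$ with $p\ge2$. Theorem \ref{thm:limit} gives no rate of convergence. Unstructured meshes, discontinuous coefficients and three-dimensional problems also require further work, since our proofs use separation of variables and the ordering of the interface nodes.

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:1d}}\label{app:1d}

We write $E(U,V)=(U',V')+\kappa^2(U,V)$. Let $[t_0,t_1]$ be a cell of length $l$ with $t_1<H$. Let $S$ be the least energy on $(t_1,H)$ of a function of $X_k$ that equals $1$ at $t_1$. It is at least the continuous minimum, so $S\ge\kappa$. Minimizing with respect to the value at $t_1$ gives $\phi(t_1)=r\phi(t_0)$, where
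\[
r=\frac{1/l-\kappa^2l/6}{1/l+\kappa^2l/3+S}\in\Big(-\frac12,\ \frac1{1+\kappa l}\Big).
\]
On the last cell, $r=0$. All nodal values after the first therefore lie in $(-1/2,1)$, which proves the first assertion. If $\kappa h\le C_0$, then $|r|\le1-c\kappa l$. Since $|\phi|$ is convex on each cell, it follows that $|\phi(t)|\le e^{-c\kappa t}$. As $\kappa\delta\le C_0$, this gives the lower bound on $d$.

The exact minimizer $\bar\phi=\sinh(\kappa(H-t))/\sinh(\kappa H)$ has energy $\kappa\coth(\kappa H)$. By Galerkin orthogonality and the interpolation estimate,
\begin{equation}\label{eq:energy}
0\le E(\phi,\phi)-\kappa\coth(\kappa H)=E(\phi-\bar\phi,\phi-\bar\phi)\le Ch^2\|\bar\phi''\|^2\le Ch^2\kappa^3 .
\end{equation}
This proves the energy bound in \eqref{eq:1d}.

Now let $U\in X_k$ be a Galerkin solution of $-U''+\kappa^2U=F$ with any value at $t=0$. Let $Z$ solve $-Z''=F-\kappa^2U$, with the same boundary values as $U$. Then $U$ is the nodal interpolant of $Z$. Hence $(U(\delta)-U(0))/\delta$ is a weighted average of values $Z'(t)$ with $0\le t\le2h$. Integrating by parts in the identity $(U',\phi')=(Z',\phi')$ gives
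\[
Z'(0)=(F,\phi)-E(U,\phi).
\]
For $U=\phi$ and $F=0$, we have $|Z''|\le\kappa^2$. Thus $|d-E(\phi,\phi)|\le2h\kappa^2$, and \eqref{eq:energy} completes the proof of \eqref{eq:1d}. For $U=W$, we have $E(W,\phi)=0$ and $\kappa^2\|W\|\le\|F\|$. Thus $\|Z''\|\le2\|F\|$, and \eqref{eq:1dsource} follows.

\subsection{Proof of Lemma \ref{lem:forms}}\label{app:forms}

We use three standard facts. First, $\mu_{k,j}\le Ch^{-2}$, so Lemma \ref{lem:1d} applies to every $\kappa_{k,j}$. Second, for fixed $j$ and a suitable choice of signs, $\mu_{k,j}\to\omega_j^2$ and $e_{k,j}\to s_j$ in $H^1_0(I)$. Third, $\sum_j\kappa_{k,j}(v,e_{k,j})^2$ is uniformly equivalent to $\|v\|_{1/2}^2$ on $\Lambda_k$. The last fact follows by interpolation between $L^2$ and $H^1_0$, since the $L^2$ projection onto $\Lambda_k$ is $H^1_0$-stable on quasi-uniform meshes.

Let $d_{k,j}$ be the eigenvalues of $D_k$, and set $f_{k,j}(t)=(f(t,\cdot),e_{k,j})$ and $\eta_{k,j}=(\eta_k,e_{k,j})$. Then
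\[
b_k(v,v)=\sum_j\frac{\mu_{k,j}}{d_{k,j}}\,\frac{1+\phi_k(\delta;\kappa_{k,j})}{2}\,(v,e_{k,j})^2,\qquad
F_k(v)=\sum_j\frac{\mu_{k,j}}{d_{k,j}}\,\eta_{k,j}\,(v,e_{k,j}).
\]
Lemma \ref{lem:1d} gives
\[
c\kappa_{k,j}\le d_{k,j}\le C\kappa_{k,j},\qquad |\eta_{k,j}|\le C\kappa_{k,j}^{-1/2}\|f_{k,j}\| .
\]
Together with $\phi_k(\delta;\kappa_{k,j})\in(-1/2,1)$ and Bessel's inequality, this proves (a).

For fixed $j$, Lemma \ref{lem:1d} and \eqref{eq:energy} also give $d_{k,j}\to\bar d_j$, $\phi_k(\delta;\kappa_{k,j})\to1$ and $\eta_{k,j}\to\bar\eta_{k,j}$. Hence the expansions in (b) converge term by term, and Fatou's lemma gives the lower bound. The terms with $j>J$ in $F_k(v^h)$ contribute at most
\[
C\|v^h\|_{1/2}\Big(\|f\|_{L^2(\Omega_k)}^2-\sum_{j\le J}\|f_{k,j}\|^2\Big)^{1/2}.
\]
By Parseval's identity, this tends to zero when first $h\to0$ and then $J\to\infty$. If $b_k(v^h,v^h)\to\bar b(v,v)$, the terms with $j>J$ in $b_k(v^h,v^h)$ are negligible in the same sense. By the Cauchy--Schwarz inequality, so are those in $b_k(v^h,w^h)$. This proves (b).

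For (c), we write
\[
u_k=u_k^f+\sum_j\frac{\eta_{k,j}-(q_k,e_{k,j})}{d_{k,j}}\,\phi_k(t;\kappa_{k,j})\,e_{k,j}(y).
\]
By C\'ea's lemma, $u_k^f$ converges in $H^1$ to the solution in $\widetilde\Omega_k$ with zero boundary data. Each term of the sum converges in $H^1$ to the corresponding term in the expansion of $U_k[\bar q_k]$. The terms are orthogonal in energy. By \eqref{eq:1d} and $\kappa_{k,j}\ge\omega_j$, those with $j>J$ have total energy at most
\[
CJ^{-2}\sum_j\kappa_{k,j}\big(\eta_{k,j}^2+(q_k,e_{k,j})^2\big)\le CJ^{-2}\big(\|f\|_{L^2(\Omega)}^2+\|q_k\|_{1/2}^2\big).
\]
This proves (c).

\subsection{Proof of Lemma \ref{lem:equi}}\label{app:equi}

We use Fourier coefficients on $\mathbb R/\mathbb Z$. By interpolation between $L^2(I)$ and $H^1_0(I)$, the periodic extension of $\psi$ satisfies $\sum_l(|l|+hl^2)|\hat\psi(l)|^2\le C\|\psi\|_h^2$. Since $\hat\nu(0)=1$, it suffices to prove that
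\begin{equation}\label{eq:dual}
\sum_{l\ge1}\frac{|\hat\nu(l)|^2}{l+hl^2}\le C\,\frac{\log^2K}{\log m}.
\end{equation}
The measure $\nu$ has period $1/g$, so only its coefficients at multiples of $g$ can be non-zero. Let $m^*$ be the inverse of $m'$ modulo $m$, and let $\theta=m^*/m$. In \eqref{eq:nu} we have $i\equiv j(i)m^*\pmod m$, and therefore
\[
\hat\nu(gl)=\Phi(l)\Big/\sum_{j=1}^{m-1}\frac1j,\qquad \Phi(l)=\sum_{j=1}^{m-1}\frac{\cos(2\pi jl\theta)}{j}.
\]
The function $\Phi$ has period $m$, and $|\Phi(m)|\le1+\log m$. For $1\le l<m$, splitting the sum at $j=1/\nz{l\theta}$ and summing by parts gives
\[
|\Phi(l)|\le C+\log\frac1{\nz{l\theta}} .
\]

We next show that $\nz{l\theta}\ge1/(Kl)$ for $1\le l<m$. Write $\nz{l\theta}=j/m$ with $j\ge1$. Then $l\equiv\pm jm'\pmod m$, so $0<\nz{jn_2/n_1}\le l/m$. The definition of $K$ gives $l/m\ge1/(Kj)$, which is the claim.

For $L<m$, the points $0,\theta,\dots,L\theta$ are thus $1/(KL)$-separated modulo $1$. Since $K\ge2$ when $m\ge2$, we obtain
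\[
\sum_{l=1}^L\Phi(l)^2\le2\sum_{i=1}^L\Big(C+\log\frac{KL}{i}\Big)^2\le CL\log^2K .
\]
By the bound on $\Phi(m)$ and periodicity, the estimate $\sum_{l\le L}\Phi(l)^2\le CL\log^2K$ holds for every $L\ge1$. Finally, $hg\ge g/n_1=1/m$. Summing over dyadic blocks of $l$, we bound the left-hand side of \eqref{eq:dual} by
\[
\frac{C}{\log^2m}\sum_{l\ge1}\frac{\Phi(l)^2}{l(1+l/m)}\le C\,\frac{\log^2K}{\log^2m}\sum_{i\ge0}\frac1{1+2^i/m}\le C\,\frac{\log^2K}{\log m}.
\]

\begin{thebibliography}{99}

\bibitem{achdou} Y.~Achdou and Y.~Maday, \emph{The mortar element method with overlapping subdomains}, SIAM J. Numer. Anal., 40 (2002), pp.~601--628.

\bibitem{islet} A.~M. Bradley, P.~A. Bosler, and O.~Guba, \emph{Islet: interpolation semi-Lagrangian element-based transport}, Geosci. Model Dev., 15 (2022), pp.~6285--6310.

\bibitem{cds} X.-C. Cai, M.~Dryja, and M.~Sarkis, \emph{Overlapping nonmatching grid mortar element methods for elliptic problems}, SIAM J. Numer. Anal., 36 (1999), pp.~581--606.

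\bibitem{cms} X.-C. Cai, T.~P. Mathew, and M.~V. Sarkis, \emph{Maximum norm analysis of overlapping nonmatching grid discretizations of elliptic equations}, SIAM J. Numer. Anal., 37 (2000), pp.~1709--1728.

\bibitem{chesshire} G.~Chesshire and W.~D. Henshaw, \emph{Composite overlapping meshes for the solution of partial differential equations}, J. Comput. Phys., 90 (1990), pp.~1--64.

\bibitem{cioranescu} D.~Cioranescu and F.~Murat, \emph{A strange term coming from nowhere}, in Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, Boston, 1997, pp.~45--93.

\bibitem{dgq13} M.~Discacciati, P.~Gervasio, and A.~Quarteroni, \emph{The interface control domain decomposition (ICDD) method for elliptic problems}, SIAM J. Control Optim., 51 (2013), pp.~3434--3458.

\bibitem{dgq26} M.~Discacciati, P.~Gervasio, and A.~Quarteroni, \emph{Algebraic convergence analysis for the Interface Control Domain Decomposition (ICDD) method}, arXiv:2609.17271, 2026.

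\bibitem{falcone} M.~Falcone and R.~Ferretti, \emph{Convergence analysis for a class of high-order semi-Lagrangian advection schemes}, SIAM J. Numer. Anal., 35 (1998), pp.~909--940.

\bibitem{hansbo} A.~Hansbo, P.~Hansbo, and M.~G. Larson, \emph{A finite element method on composite grids based on Nitsche's method}, ESAIM Math. Model. Numer. Anal., 37 (2003), pp.~495--514.

\bibitem{huang-xu} Y.~Huang and J.~Xu, \emph{A conforming finite element method for overlapping and nonmatching grids}, Math. Comp., 72 (2003), pp.~1057--1066.

\bibitem{niederreiter} H.~Niederreiter, \emph{Random Number Generation and Quasi-Monte Carlo Methods}, SIAM, Philadelphia, 1992.

\bibitem{toselli-widlund} A.~Toselli and O.~Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, Berlin, 2005.

\end{thebibliography}

\end{document}
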